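# The Largest Possible Gain from Unlabeled Covariates in Semi-Supervised Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a product-rate condition on the nuisance estimators, unlabeled covariates lower the asymptotic variance of treatment effect estimators by a constant factor. We drop that condition and determine the largest gain possible in any model that leaves the covariate distribution unrestricted. Suppose that $m$ labeled observations and unlimited unlabeled covariates give minimax error $r\ge m^{-1/2}$. In every model, $m^2$ labeled observations alone then give error $O(r)$. If each nuisance function ranges over its own class, $m^2r\log^2m$ labeled observations suffice, whatever the classes are. Both bounds are attained up to logarithmic factors. At root-$m$ accuracy, the largest effective sample size is therefore about $m^2$ in general and about $m^{3/2}$ with separate classes. In one of our examples, unlabeled covariates improve the minimax rate from about $m^{-1/4}$ to $m^{-1/2}$.

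## 1 Introduction

Covariates are often much cheaper to collect than treatments and outcomes. Kato (2025) quantifies their value for the average treatment effect (ATE) and the average treatment effect on the treated (ATT). In that analysis, unlabeled covariates shrink the variance due to averaging the conditional effect and leave the variance due to outcome noise unchanged. The gain is a constant factor.

That conclusion assumes nuisance estimators whose errors have a product of order $o_p(m^{-1/2})$, where $m$ is the labeled sample size. When this assumption fails, bias can dominate, and unlabeled covariates may reduce the bias as well. We ask how large the total gain can be, over all models and all estimators. We measure it by the number of labeled observations needed to reach the same accuracy, up to a constant, without unlabeled covariates.

Our contributions are the following:

- In any model with an unrestricted covariate distribution, order $m^2$ unlabeled covariates are as useful as infinitely many. The effective sample size is therefore at most $m^2$ (Theorem 3.1).
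- In one fixed model, $m$ labeled observations and $l$ unlabeled covariates have effective sample size $\min\{m+l,m^2\}$, up to a logarithmic factor, for every $l$ (Theorem 3.2).
- When each nuisance function has its own class, the effective sample size at accuracy $r$ is at most $m^2r\log^2m$ (Theorem 4.1). No smoothness, convexity, or entropy condition is needed. This is our main result.
- The order $m^2r$ is attained, up to a logarithmic factor, throughout the range of $r$ (Theorem 4.5).

**Scope of the contribution.** The results concern minimax risk, whereas efficiency bounds are local to one distribution, so the two do not conflict. We cover the two-sample scenario with a common population, where Kato (2025) states the efficiency-gain identity. We also cover the one-sample scenario supplemented by external covariates. Appendix A treats the ATT.

**Related work.** Constant-factor gains are also studied by Zhang et al. (2019), Kallus and Mao (2020), and Xu et al. (2025). Knowledge of the design is known to matter for rates in particular models. Robins et al. (2009, 2017) study Hölder classes. Zeng et al. (2024) study discrete covariates, proving a supervised lower bound for the ATE and a faster rate for a variance-weighted effect when the covariate distribution is known. Our examples use their two techniques, second-order U-statistics and moment matching. The latter follows Wu and Yang (2019).

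The closest results that hold for all models concern prediction. Göpfert et al. (2019) and Asilis et al. (2025) show that knowing the covariate distribution does not improve worst-case learning rates. In the realizable setting of the latter paper, it changes the expected error by at most a constant factor. Theorem 3.1 adapts a device from this literature, which is to run a known-distribution rule on an empirical distribution. For treatment effects the gain can be polynomial, and to our knowledge its largest size has not been determined before.

The proof of Theorem 4.1 uses three ideas from learning theory. Hu and Peale (2023) measure a pair of classes by the sets that both shatter. Our covering argument adapts the disambiguation argument of Alon et al. (2021). Our estimator uses defensive forecasting (Vovk et al., 2005). Gu et al. (2026) and Gu (2026) give other estimators that exploit given nuisance classes to improve on the product-rate remainder of Chernozhukov et al. (2018).

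## 2 Problem Setting

### 2.1 Observation

A unit has a covariate $X\sim p$ in a Borel subset $\mathcal X$ of a Euclidean space. Its observation indicator $O$ equals one with probability $\pi(X)$. If $O=1$, we observe a treatment $D$, which equals one with probability $e(X)$, and an outcome $Y\in[-1,1]$ with conditional mean $\mu_D(X)$. We call $W=(O,OD,OY)$ the label.

We observe $m$ independent units $(X_i,W_i)$ and $l$ further independent covariates from $p$. The case $\pi\equiv1$ is the two-sample scenario with a common population. Otherwise, the $m$ units form a one-sample dataset and the $l$ covariates are external to it.

Write $h=(\pi,e,\mu_1,\mu_0)$. The target is
$$\tau(p,h)=\int(\mu_1-\mu_0)\,dp .$$
It equals the ATE when the potential outcomes are independent of $(O,D)$ given $X$.

### 2.2 Models and Minimax Risk

A *model* is a nonempty set $\mathcal H$ of measurable functions $h$. The distribution $p$ is arbitrary, as are the outcome distributions with the given means. A *product model* has the form
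$$\mathcal H=\Pi\times\mathcal E\times\mathcal M_1\times\mathcal M_0 .$$

Let $\|\cdot\|_2$ denote the root mean square. Define
$$R(m,l)=\inf_{\widehat\tau}\sup_{p}\sup_{h\in\mathcal H}\|\widehat\tau-\tau(p,h)\|_2,\qquad R(m,\infty)=\sup_p\inf_{\widehat\tau}\sup_{h\in\mathcal H}\|\widehat\tau-\tau(p,h)\|_2 .$$
The inner suprema also range over the outcome distributions, and estimators may be randomized. In $R(m,\infty)$, the estimator knows $p$. Simulating covariates and discarding labels give, respectively,
$$R(m,\infty)\le R(m,l),\qquad R(m+l,0)\le R(m,l).\tag{1}$$

### Notations and Assumptions

**Assumption 2.1.** For some $\eta\in(0,1/3]$, every $h\in\mathcal H$ satisfies $\eta\le e\le1-\eta$ and $|\mu_d|\le1/2$. Either $\pi\equiv1$ throughout the model, or $\eta\le\pi\le1-\eta$ throughout the model. Every member of $\mathcal H$ is a pointwise limit of a sequence from a fixed countable subset $\mathcal H_0$.

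The last condition serves only to make estimators measurable, and it is automatic for countable $\mathcal X$. Assumption 2.1 is maintained throughout.

Replacing $Y$ by a random sign with mean $Y$ preserves $h$. The risks are therefore unchanged if we require $Y\in\{-1,1\}$, and we do so. We write $e_1=e$, $e_0=1-e$, and $g_d=\pi e_d$. Positive constants $c$ and $C$ depend only on $\eta$, and on the exponent $\gamma$ where one appears.

## 3 Arbitrary Models

### 3.1 Limit on the Gain

The first result bounds the gain in every model. Its proof is in Appendix B.

**Theorem 3.1 (Quadratic limit).** *If $N=m+l\ge m^2$, then*
$$R(m,l)\le\Big(1-\frac{m^2}{2N}\Big)^{-1/2}R(m,\infty)+N^{-1/2}.$$
*In particular, $R(m^2,0)\le\sqrt2\,R(m,\infty)+1/m$.*

By (1), a supervised lower bound at sample size $m^2$ thus gives a semi-supervised lower bound at sample size $m$, for every $l$.

### 3.2 A Model That Attains the Limit

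Fix $\gamma\in(0,1/2]$. Let $\mathcal X=\{1,2,\dots\}$, $\pi\equiv1$, and $\delta_x=x^{-\gamma/2}/6$. The propensity score is any function with values in $[1/3,2/3]$. The regressions are
$$\mu_1(x)=\frac{v_x}4+\frac{\delta_xv_x^2}2,\qquad \mu_0(x)=\frac{v_x}4-\frac{\delta_xv_x^2}2,\tag{2}$$
with arbitrary $v_x\in\{-1,0,1\}$. Each stratum has either zero baseline and no effect, or baseline $\pm1/4$ and effect $\delta_x$.

**Theorem 3.2 (Attainment of the quadratic limit).** *In this model, for all sufficiently large $m$ and all $0\le l\le\infty$,*
$$c\,(K\log K)^{-\gamma/2}\le R(m,l)\le CK^{-\gamma/2},\qquad K=\min\{m+l,m^2\}.$$

The proof is in Appendix H. Up to the logarithmic factor, each unlabeled covariate is as valuable as a labeled observation until $l$ reaches $m^2$.

## 4 Product Models

Model (2) links the two regressions. We now show that the limit is smaller when no nuisance functions are linked.

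### 4.1 Limit on the Gain

**Theorem 4.1 (Limit in product models).** *Consider a product model. Let $m\ge2$ and $m^{-1/2}\le r\le1$, and suppose that $R(m,\infty)\le r$. Then, for every $n\ge1$,*
$$R(n,0)\le C\Big(r+\frac1{\sqrt n}+\frac{m^2r^2\log^2(mn)}n\Big).$$
*In particular, $R(n,0)\le Cr$ for $n=\lceil m^2r\log^2m\rceil$.*

The proof has three steps. A small risk with known $p$ limits the number of points on which two nuisance classes can both vary freely. This limit yields a small cover of the model by rectangles of small area. The cover yields a supervised estimator. We state the steps below and combine them in Appendix F.

### 4.2 Lower Bound with a Known Covariate Distribution

Let $\mathcal E_d=\{e_d:e\in\mathcal E\}$. The *relevant pairs* are $(\mathcal E_d,\mathcal M_d)$ and, unless $\pi\equiv1$, also $(\Pi,\mathcal M_d)$, for $d\in\{0,1\}$.

A pair $(\mathcal F,\mathcal M)$ is said to *$(\epsilon,\zeta)$-shatter* distinct points $x_1,\dots,x_k$ if there are numbers $f_i^-<f_i^+$ in $[\eta,1-\eta]$ and $\mu_i^-<\mu_i^+$ in $[-1/2,1/2]$ with two properties:

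1. For all $i$, $(f_i^+-f_i^-)(\mu_i^+-\mu_i^-)\ge\epsilon$.
2. For every sign vector $\sigma$, there are $f\in\mathcal F$ and $\mu\in\mathcal M$ with $|f(x_i)-f_i^{\sigma_i}|\le\zeta$ and $|\mu(x_i)-\mu_i^{\sigma_i}|\le\zeta$ for all $i$.

Let $k(\epsilon,\zeta)$ be the supremum of the number of points that some relevant pair shatters. Only the product of the two widths is constrained, so their ratio may vary from point to point.

**Lemma 4.2.** *There are constants $c_1\in(0,1)$ and $C_1\ge1$ such that, in any product model, if $\epsilon\ge m^{-1/2}$ and $k(\epsilon,c_1/m)\ge C_1m^2\epsilon^2$, then $R(m,\infty)\ge c_1\epsilon$.*

The proof is in Appendix C.

### 4.3 ATE Estimator without Unlabeled Covariates

Fix covariates $x_1,\dots,x_n$ and an arm $d$. Put $\nu=\eta^2$ and $\mathcal Z=[\nu,1]\times[-1/2,1/2]$.

A *box* is a sequence $B=(B_1,\dots,B_n)$ of nonempty closed axis-parallel rectangles in $\mathcal Z$. A finite family $\mathcal B$ of boxes is an *$\epsilon$-cover* if all its rectangles have area at most $\epsilon$ and, for every $h\in\mathcal H$, some $B\in\mathcal B$ satisfies $(g_d(x_t),\mu_d(x_t))\in B_t$ for all $t$.

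**Lemma 4.3.** *Consider a product model, let $0<\zeta\le\epsilon\le1$, and suppose that $k(\epsilon,\zeta)<\infty$. For all $x_1,\dots,x_n$ and each arm, there is an $8\epsilon$-cover with*
$$\log|\mathcal B|\le Ck(\epsilon,\zeta)\log^2(2n/\zeta).$$

The proof is in Appendix D. A small cover can exist even when neither nuisance function is learnable, so the estimator cannot rely on identifying a correct box. Instead, it chooses nuisance values whose scores have nearly the same sum as the scores from a correct box.

Let $A_t=\mathbb 1[O_t=1,D_t=d]$. For $z=(\widehat g,\widehat\mu)\in\mathcal Z$, define the augmented inverse probability score and the residual vector by
$$S_t(z)=\widehat\mu+\frac{A_t(Y_t-\widehat\mu)}{\widehat g},\qquad \xi_t(z)=\big(A_t-\widehat g,\ A_t(Y_t-\widehat\mu)\big).$$
For a box $B$, let $\bar z=(\bar g,\bar\mu)$ be the point of $B_t$ nearest to $z$. With $\lambda=\nu/40$ and $\sigma\in\{-1,1\}$, set
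$$u=(u_1,u_2)=\bar z-z,\qquad v=\Big(\frac{u_2}{\bar g},\frac{u_1}{\widehat g\,\bar g}\Big),\qquad w_t^{B,\sigma}(z)=\lambda(u+\sigma\nu^2v).\tag{3}$$

**Algorithm 1 (Estimation of one arm mean).** Start with weights $M_0^{B,\sigma}=1$ for all $B\in\mathcal B$ and $\sigma\in\{-1,1\}$. For $t=1,\dots,n$:

1. Let $F_t(z)=\sum_{B,\sigma}M_{t-1}^{B,\sigma}w_t^{B,\sigma}(z)$.
2. Choose $z_t\in\mathcal Z$ such that $\langle F_t(z_t),z-z_t\rangle\le0$ for all $z\in\mathcal Z$.
3. Read the $t$-th label and set $M_t^{B,\sigma}=M_{t-1}^{B,\sigma}\big(1+\langle w_t^{B,\sigma}(z_t),\xi_t(z_t)\rangle\big)$.

Output $\widehat\theta_d=n^{-1}\sum_tS_t(z_t)$.

Step 2 is feasible by Brouwer's theorem, applied to the continuous map that projects $z+F_t(z)$ onto $\mathcal Z$.

**Lemma 4.4.** *If $\mathcal B$ is an $\epsilon$-cover, then for every $h\in\mathcal H$, conditionally on the covariates,*
$$\Big\|\widehat\theta_d-\frac1n\sum_{t=1}^n\mu_d(x_t)\Big\|_2\le C\Big(\frac1{\sqrt n}+\epsilon+\frac{\log|\mathcal B|}n\Big).$$

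The proof is in Appendix E. The ATE estimator is $\widehat\theta_1-\widehat\theta_0$.

### 4.4 Models That Attain the Limit

**Theorem 4.5 (Attainment in product models).**

*(i) For every sufficiently large $m$ and every $r\in[m^{-1/2},1]$, there is a product model in which $R(m,l)\le Cr$ for $l\ge m^2r$, while*
$$R(n,0)\ge c\min\Big\{1,\frac{m^2r^2}{n\log m}\Big\}\qquad\text{for }m\le n\le m^2r .$$

*(ii) For every $\gamma\in(0,1/2]$, there is a single product model in which $R(m,\lceil m^{2-\gamma}\rceil)\le Cm^{-\gamma}$ for infinitely many $m$, while*
$$R(n,0)\ge \frac{c\,n^{-\gamma/(2-\gamma)}}{\log^2n}\qquad\text{for all sufficiently large }n .$$

The proof is in Appendix I. Part (i) matches the last term of Theorem 4.1 up to a factor $\log^3m$.

## 5 Rate Gain

Take $m=\lfloor\sqrt n\rfloor$ in Theorem 3.1 and $m=\lceil(n/\log^2n)^{1/(2-\gamma)}\rceil$ in Theorem 4.1. This gives the following.

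**Corollary 5.1.** *Suppose that $R(m,\infty)=O(m^{-\gamma})$ with $0<\gamma\le1/2$. Then $R(n,0)=O(n^{-\gamma/2})$. In a product model, $R(n,0)=O\big((n/\log^2n)^{-\gamma/(2-\gamma)}\big)$.*

The table summarizes the results, omitting logarithmic factors.

| Models | Largest effective sample size at accuracy $r$ | At $r=m^{-1/2}$ | Supervised rate implied by a semi-supervised root-$m$ rate |
|---|---|---|---|
| Arbitrary | $m^2$ | $m^2$ | $n^{-1/4}$ |
| Product | $m^2r$ | $m^{3/2}$ | $n^{-1/3}$ |

For example, if the supervised rate of a product model is polynomially slower than $n^{-1/3}$, no number of unlabeled covariates permits uniformly root-$m$ estimation. Theorem 3.1 also shows that they never create uniform consistency where it was absent.

## 6 Discussion and Limitations

First, the limits use the freedom to choose any covariate distribution, including one with atoms. They need not hold when that distribution is restricted or tied to the nuisance functions. The examples do not need atoms, because each stratum can be replaced by an interval on which $h$ is constant.

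Second, logarithmic gaps remain. In addition, the fixed product model of Theorem 4.5(ii) reaches its semi-supervised rate along a subsequence. We do not know whether the exponent $\gamma/(2-\gamma)$ remains sharp when that rate is required at every $m$. Theorem 3.2 has no such qualification.

Third, Algorithm 1 establishes a statistical bound and need not be computationally efficient. Finally, we do not treat the two-sample scenario with different covariate populations.

## 7 Conclusion

Without the product-rate condition, unlabeled covariates can change the rate of treatment effect estimation. Up to logarithmic factors, they can square the effective sample size, and they can do no more. When the nuisance functions are modeled separately, the largest effective sample size at accuracy $r$ is $m^2r$, again up to logarithmic factors.

## Appendix A. Average Treatment Effect on the Treated

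Let $\pi\equiv1$ and $\tau^{\mathrm{ATT}}=\int e(\mu_1-\mu_0)\,dp\big/\int e\,dp$.

**Proposition A.1.** *Theorems 3.1, 3.2, 4.1, and 4.5 hold for $\tau^{\mathrm{ATT}}$, with the additive terms in Theorem 3.1 multiplied by $2/\eta$.*

*Proof.* Replacing $p$ by the empirical distribution of $N$ draws changes $\tau^{\mathrm{ATT}}$ by the sample mean of $e(\mu_1-\mu_0-\tau^{\mathrm{ATT}})$ divided by the sample mean of $e$. The root mean square of this change is at most $2/(\eta\sqrt N)$. The rest of Appendix B is unchanged.

Next, with $\theta_0=\int\mu_0\,dp$,
$$\tau^{\mathrm{ATT}}\,\mathbb E[D]=\int e(\mu_1-\mu_0)\,dp=\mathbb E[Y]-\theta_0 .$$
Estimate $\mathbb E[D]\ge\eta$ and $\mathbb E[Y]$ by sample means, and clip all estimates to their ranges. This shows that the minimax risks for $\tau^{\mathrm{ATT}}$, its numerator, and $\theta_0$ agree up to constant factors once $m^{-1/2}$ is added to each.

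In a product model, the risk for $\theta_0$ equals the ATE risk with $\mathcal M_1$ replaced by $\{0\}$, because treated outcomes can be overwritten by simulated ones with any fixed regression. This transfers Theorem 4.1. It also transfers Theorem 4.5, whose models have $\mu_1\equiv0$ and whose lower bounds are of larger order than $n^{-1/2}$.

For Theorem 3.2, apply Appendix H to the numerator. The kernel $H_x^{(1)}$ there has mean $e(\mu_1-\mu_0)$, and the two priors separate this quantity by $\delta_x/2$. This gives the upper bound and the supervised lower bound for the ATT. The last step of Appendix H then applies as written. ∎

## Appendix B. Proof of Theorem 3.1: Quadratic Limit

Fix $x=(x_1,\dots,x_N)$, with empirical distribution $p_x$. Consider an auxiliary experiment that draws $m$ independent uniform indices from $\{1,\dots,N\}$ and an independent label at each selected covariate. This generates $m$ units from $(p_x,h)$. Hence, for any $a>0$, some rule $T_x$ based on the indices and labels estimates $\tau(p_x,h)$ with error at most $R(m,\infty)+a$ for all $h$.

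By Jensen's inequality and continuity, we may take $T_x$ to be nonrandomized and rational-valued. There are countably many such rules. The maximal risk of each is a supremum over $\mathcal H_0$, so it is measurable in $x$. Choosing the first adequate rule makes $x\mapsto T_x$ measurable.

In the actual experiment, list all $N$ covariates in random order and call the list $x$. Given $x$, the positions of the $m$ units are uniform over tuples of distinct indices. Their joint law with the labels is therefore that of the auxiliary experiment conditioned on distinct indices. This event has probability at least $1-m^2/(2N)$, so
$$\mathbb E\big[(T_x-\tau(p_x,h))^2\mid x\big]\le\frac{(R(m,\infty)+a)^2}{1-m^2/(2N)}.$$
Also $\|\tau(p_x,h)-\tau(p,h)\|_2\le N^{-1/2}$. Apply the triangle inequality and let $a\downarrow0$. The last claim follows from (1) with $N=m^2$. ∎

## Appendix C. Proof of Lemma 4.2: Lower Bound with a Known Covariate Distribution

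We use a standard two-prior inequality. Suppose that two priors, indexed by $\theta=\pm1$, induce data laws within total variation distance $1/2$. Suppose also that $\|\tau-t_\theta\|_2\le s$ under prior $\theta$, for constants $t_\pm$. Then the minimax root mean squared error is at least
$$\tfrac14|t_+-t_-|-s.\tag{4}$$
Indeed, for any estimator $T$, the two events $\{|T-t_\theta|<|t_+-t_-|/2\}$ are disjoint. One of them therefore fails with probability at least $1/4$ under its own prior. For that prior, $\|T-t_\theta\|_2\ge|t_+-t_-|/4$, and the triangle inequality gives (4).

**Priors.** Put $c_1=\eta/32$, $\zeta=c_1/m$, and $k=\lceil C_1m^2\epsilon^2\rceil\ge m$. Let a relevant pair $(\mathcal F,\mathcal M_d)$ shatter $x_1,\dots,x_k$, and let $p$ be uniform on these points. Fix the two nuisance functions outside the pair. We first work with the exact values $f_i^\pm,\mu_i^\pm$.

Write $a_i=f_i^+-f_i^-$, $b_i=\mu_i^+-\mu_i^-$, and $\delta=\eta\epsilon/4$. Under prior $\theta$, independently for each $i$, choose the values $(f_i^\sigma,\mu_i^{\sigma'})$ with probability
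$$\frac14+\theta\,\frac{\delta}{a_ib_i}\,\frac{\sigma\sigma'}{f_i^\sigma},\qquad\sigma,\sigma'\in\{-1,1\}.$$
These numbers sum to one. They are nonnegative because $a_ib_if_i^\sigma\ge\epsilon\eta$.

The prior mean of the regression at $x_i$ is $(\mu_i^++\mu_i^-)/2-\theta\delta/(f_i^+f_i^-)$. Hence the prior means $t_\pm$ of $\tau$ differ by at least $2\delta$. Each prior standard deviation is at most $1/(2\sqrt k)$.

**Distance between the data laws.** Suppose that $x_i$ is observed $j$ times, and let $L(f,\mu)$ be the probability of a given sequence of $j$ labels there. The two mixture probabilities of this sequence differ by
$$\frac{2\delta}{a_ib_i}\int_{f_i^-}^{f_i^+}\!\int_{\mu_i^-}^{\mu_i^+}\partial_f\partial_\mu\Big(\frac{L(f,\mu)}f\Big)\,d\mu\,df.\tag{5}$$
For $j\le1$, the derivative $\partial_\mu L$ is a constant multiple of $f$, possibly zero. Thus (5) vanishes.

For general $j$, each factor of $L$ and its derivatives $\partial_f$, $\partial_\mu$, and $\partial_f\partial_\mu$ are bounded by one. Hence (5) is at most $4\delta j^2/\eta^2$ in absolute value. There are at most five possible labels, each with probability at least $\eta^2/4$. Using
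$$H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2\le\sum(P-Q)^2/P,$$
the squared Hellinger distance at $x_i$ is at most $C_2^{\,j}\delta^2\,\mathbb 1[j\ge2]$, where $C_2$ depends only on $\eta$.

The covariates have the same law under both priors. Given the covariates, both mixtures factor over $i$. The probability of $j$ observations at $x_i$ is at most $(m/k)^j/j!$. By subadditivity, the full data laws satisfy
$$H^2\le k\delta^2\sum_{j\ge2}\frac{(C_2m/k)^j}{j!}\le \exp(C_2)\frac{m^2\delta^2}k\le\frac{\exp(C_2)}{C_1}.$$
For large $C_1$, their total variation distance is at most $1/4$.

**Return to the model.** Because the model is a product, each choice of values is within $\zeta$ of a member of $\mathcal H$. This substitution changes $\tau$ by at most $\zeta$. It changes each data law by at most $2m\zeta\le1/8$ in total variation. Since $\sqrt k\ge\sqrt{C_1}/\epsilon$ and $\zeta\le c_1\epsilon$, inequality (4) gives
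$$R(m,\infty)\ge\epsilon\Big(\frac\eta8-\frac1{2\sqrt{C_1}}-c_1\Big)\ge c_1\epsilon$$
for large $C_1$. ∎

## Appendix D. Proof of Lemma 4.3: Covering by Rectangles

Write $k=k(\epsilon,\zeta)$ and fix a relevant pair $(\mathcal F,\mathcal M)$. Take the members of these classes that occur in $\mathcal H_0$, and evaluate them at $x_1,\dots,x_n$. Round the values down to the grids $\eta+\zeta\mathbb Z$ and $-1/2+\zeta\mathbb Z$, respectively. This gives finite sets $U,V\subset\mathbb R^n$ with at most $Q=\lceil2/\zeta\rceil$ values per coordinate. They depend measurably on the covariates.

**A counting function.** A *configuration* consists of a set $S\subset\{1,\dots,n\}$ and, for each $t\in S$, grid values $u_t^-<u_t^+$ and $v_t^-<v_t^+$ with $(u_t^+-u_t^-)(v_t^+-v_t^-)\ge\epsilon$. Nonempty sets $U'\subset U$ and $V'\subset V$ *realize* it if their projections on $S$ contain $\prod_{t\in S}\{u_t^-,u_t^+\}$ and $\prod_{t\in S}\{v_t^-,v_t^+\}$, respectively. The empty configuration is always realized.

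In a realized configuration, the points $x_t$ with $t\in S$ are distinct, since their values can be varied separately. They are also $(\epsilon,\zeta)$-shattered, so $|S|\le k$. Let $\Phi_t(U',V')$ count the realized configurations with $S\subset\{t,\dots,n\}$. Then
$$1\le\Phi_{t+1}(U',V')\le\Phi_t(U',V')\le(1+nQ^4)^k.\tag{6}$$

Fix $t$, $U'$, and $V'$. Put $U'_i=\{u\in U':u_t=i\}$ and $V'_j=\{v\in V':v_t=j\}$. Call $(i,j)$ *heavy* if both sets are nonempty and
$$\Phi_{t+1}(U'_i,V'_j)>\tfrac34\Phi_t(U',V').$$

**The heavy pairs lie in a rectangle of area less than $\epsilon$.** Suppose instead that their bounding rectangle $[i^-,i^+]\times[j^-,j^+]$ has area at least $\epsilon$. Choose four heavy pairs, possibly with repetition, one on each side of this rectangle.

Let $T$ count the configurations on $\{t+1,\dots,n\}$ realized by $(U',V')$. Let $T_4$ count those realized by all four chosen pairs $(U'_i,V'_j)$. Each of the latter extends to a configuration realized by $(U',V')$, by adding $t$ with the values $i^\pm,j^\pm$. Hence $\Phi_t(U',V')\ge T+T_4$.

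On the other hand, the four values of $\Phi_{t+1}$ sum to at most $3T+T_4\le3\Phi_t(U',V')$. This contradicts the heaviness of all four pairs.

**Construction of the rectangles.** Given $(u,v)\in U\times V$, start with $(U',V')=(U,V)$ and process $t=1,\dots,n$ as follows.

- If $(u_t,v_t)$ is heavy, output the bounding rectangle of the heavy pairs and leave $(U',V')$ unchanged.
- Otherwise, output the single point $(u_t,v_t)$, record $(t,u_t,v_t)$, and replace $(U',V')$ by $(U'_{u_t},V'_{v_t})$.

Every output contains $(u_t,v_t)$, and $(u,v)$ remains in $U'\times V'$. The count $\Phi$ never increases, and each record multiplies it by at most $3/4$. By (6), there are at most $J=k\log(1+nQ^4)/\log(4/3)$ records. The records determine all outputs, so there are at most $(1+nQ^2)^J$ output sequences.

Extend each rectangle upward by $\zeta$ in both coordinates and intersect it with $[\eta,1-\eta]\times[-1/2,1/2]$. Its area is now at most $\epsilon+2\zeta+\zeta^2\le4\epsilon$. The resulting sequences cover the unrounded values. They also cover pointwise limits, because a finite union of closed sets is closed.

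**Combining the two pairs.** If $\pi\equiv1$, the proof is complete. Otherwise, take a sequence $(I_t\times J_t)_t$ for $(\Pi,\mathcal M_d)$ and a sequence $(I'_t\times J'_t)_t$ for $(\mathcal E_d,\mathcal M_d)$. Form
$$B_t=\{ab:a\in I_t,\ b\in I'_t\}\times(J_t\cap J'_t),$$
and discard combinations with an empty rectangle. The first factor has length at most $|I_t|+|I'_t|$, so $B_t$ has area at most $8\epsilon$. These boxes cover the model, and the logarithm of their number is at most $2J\log(1+nQ^2)\le Ck\log^2(2n/\zeta)$. ∎

## Appendix E. Proof of Lemma 4.4: Error of the Estimator

Write $g_t=g_d(x_t)$ and $\mu_t=\mu_d(x_t)$. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ labels. In (3), we have $|u|\le\sqrt2$ and $|v|\le|u|/\nu^2$. Since $|\xi_t|\le2$,
$$|\langle w_t^{B,\sigma},\xi_t\rangle|\le4\lambda|u|\le1/2 .\tag{7}$$
In particular, all weights are positive.

**The total weight is a supermartingale.** With $z_t=(\widehat g_t,\widehat\mu_t)$,
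$$\mathbb E_{t-1}\xi_t(z_t)=\big(g_t-\widehat g_t,\ g_t(\mu_t-\widehat\mu_t)\big).\tag{8}$$
Because $0\le g_t\le1$, adding this vector to $z_t$ gives a point of $\mathcal Z$. Step 2 of the algorithm therefore implies $\mathbb E_{t-1}\langle F_t(z_t),\xi_t(z_t)\rangle\le0$. This inner product is the increment of the total weight, so
$$\mathbb E\sum_{B,\sigma}M_n^{B,\sigma}\le2|\mathcal B|.\tag{9}$$

**Comparison with a correct box.** Fix $B$ with $(g_t,\mu_t)\in B_t$ for all $t$. Let $\bar z_t,u_t,v_t$ be the quantities in (3) at $z_t$, and write $\xi_t=\xi_t(z_t)$. Direct expansion gives
$$S_t(z_t)-S_t(\bar z_t)=\langle v_t,\xi_t\rangle-\frac{u_{t1}u_{t2}}{\bar g_t}.$$
Thus $\Delta=\sum_t\big(S_t(z_t)-S_t(\bar z_t)\big)$ satisfies
$$|\Delta|\le\Big|\sum_t\langle v_t,\xi_t\rangle\Big|+\frac1{2\nu}\sum_t|u_t|^2.\tag{10}$$

Projection onto $B_t$ acts separately on each coordinate. Therefore $u_{t1}(g_t-\widehat g_t)\ge u_{t1}^2$ and $u_{t2}(\mu_t-\widehat\mu_t)\ge u_{t2}^2$. By (8), $\mathbb E_{t-1}\langle u_t,\xi_t\rangle\ge\nu|u_t|^2$. Since $\exp(-y)\le1-y+y^2$ for $|y|\le1$, successive conditioning shows that
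$$G=\exp\Big(-\lambda\sum_t\langle u_t,\xi_t\rangle+(\lambda\nu-4\lambda^2)\sum_t|u_t|^2\Big)$$
has expectation at most one.

Let $M^*=\max_\sigma M_n^{B,\sigma}$. By (7) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\log M^*\ge\lambda\sum_t\langle u_t,\xi_t\rangle+\lambda\nu^2\Big|\sum_t\langle v_t,\xi_t\rangle\Big|-16\lambda^2\sum_t|u_t|^2 .$$
Add $\log G$ and use $\lambda\nu-20\lambda^2=\lambda\nu/2$. By (10), $\log(M^*G)\ge\lambda\nu^2|\Delta|$. The Cauchy–Schwarz inequality and (9) now give
$$\mathbb E\exp(\lambda\nu^2|\Delta|/2)\le\sqrt{2|\mathcal B|}.$$
Integrating the resulting tail bound yields $\|\Delta\|_2\le C\log(2|\mathcal B|)$.

**Scores at the correct box.** The point $\bar z_t$ depends only on earlier labels, and
$$\big|\mathbb E_{t-1}S_t(\bar z_t)-\mu_t\big|=\frac{|g_t-\bar g_t|\,|\mu_t-\bar\mu_t|}{\bar g_t}\le\frac\epsilon\nu .$$
The centered scores are bounded martingale differences, so their average has root mean square at most $Cn^{-1/2}$. Adding this term, the bias $\epsilon/\nu$, and $\|\Delta\|_2/n$ proves the lemma. ∎

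## Appendix F. Proof of Theorem 4.1: Limit in Product Models

Put $\epsilon=2r/c_1$ and $\zeta=c_1/m$. If $\epsilon>1$, the claim follows from $R(n,0)\le1$. Otherwise, $\zeta\le\epsilon\le1$ and $\epsilon\ge m^{-1/2}$. Since $R(m,\infty)<c_1\epsilon$, Lemma 4.2 forces
$$k(\epsilon,\zeta)<C_1m^2\epsilon^2\le Cm^2r^2 .$$

Given $n$ units, construct the cover of Lemma 4.3 for each arm and run Algorithm 1. The result is measurable, because it is a function of the finitely many possible rounded sets and labels. By Lemma 4.4, $\widehat\theta_1-\widehat\theta_0$ estimates the sample average of $\mu_1-\mu_0$ with error at most
$$C\Big(n^{-1/2}+r+\frac{m^2r^2\log^2(mn)}n\Big).$$
That average is within $n^{-1/2}$ of $\tau$ in root mean square. This proves the first claim.

For $n=\lceil m^2r\log^2m\rceil$, we have $n^{-1/2}\le Cr$ and $\log(mn)\le C\log m$, which gives the second. ∎

## Appendix G. Two Lemmas for Discrete Covariates

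In this appendix, $\mathcal X=\{1,2,\dots\}$ and $\pi\equiv1$. The model allows each value $h(x)$ to be chosen freely from a set $\mathcal T_x$. The risks refer to a target $\sum_xp_x\phi(h(x))$ with $|\phi|\le1$.

**Lemma G.1.** *Suppose that $|\phi|\le\delta_x$ on $\mathcal T_x$, with $\delta_x$ nonincreasing. Suppose also that there are known kernels $H_x$, with $|H_x|\le b_x\le5$, whose mean at two independent labels from stratum $x$ is $\phi(h(x))$. Then, for $m\ge4$, finite $l$, and every positive integer $K$,*
$$R(m,l)\le C\Big(\frac1{\sqrt m}+\frac1m\Big(\sum_{x\le K}b_x^2\Big)^{1/2}+\frac1{m+l}\sum_{x\le K}\delta_x+\delta_{K+1}\Big).$$

*Proof.* Keep $m'=\lfloor m/2\rfloor$ labeled units. Let $N_x$ count the occurrences of $x$ among the other $s=m+l-m'\ge(m+l)/2$ covariates, and put $\omega_x=(s+1)/(N_x+1)$. Use the estimator
$$\frac1{m'(m'-1)}\sum_{i\ne j\le m'}\mathbb 1[X_i=X_j\le K]\,\omega_{X_i}H_{X_i}(W_i,W_j).$$
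Given the counts, its mean is $F=\sum_{x\le K}p_x^2\omega_x\phi(h(x))$. Strata with $p_x=0$ can be ignored.

Shifting the index in the binomial sum gives
$$\mathbb E\omega_x=\frac{1-(1-p_x)^{s+1}}{p_x},\qquad\mathbb E\prod_{i=1}^j\frac{s+i}{N_x+i}\le p_x^{-j}.\tag{11}$$
Since $p_x(1-p_x)^{s+1}\le1/(s+1)$, the bias is at most $\sum_{x\le K}\delta_x/(s+1)+\delta_{K+1}$.

By Hoeffding's variance formula for U-statistics, the conditional variance is at most
$$\frac4{m'}\sum_{x\le K}p_x^3\omega_x^2b_x^2+\frac2{m'(m'-1)}\sum_{x\le K}p_x^2\omega_x^2b_x^2 .$$
By (11), $\mathbb E\omega_x^2\le2p_x^{-2}$. The expected conditional variance is therefore at most $C/m+C\sum_{x\le K}b_x^2/m^2$.

It remains to bound the variance of $F$. Removing one occurrence of $x$ from the counts, with $s$ held fixed, changes $F$ by at most $p_x^2(s+1)/((N'+1)(N'+2))$. Here $N'\sim\mathrm{Bin}(s-1,p_x)$ is the count among the remaining covariates. Use $(N'+3)(N'+4)\le6(N'+1)(N'+2)$ and (11) with $s-1$ trials and $j=4$. The expected squared change from removing a given covariate is then at most $6/s^2$. The Efron–Stein inequality gives $\mathrm{Var}(F)\le6/s$. ∎

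**Lemma G.2.** *Suppose that $\phi$ vanishes somewhere on $\mathcal T_{k+1}$. Suppose also that, for each $x\le k$, there are finitely supported distributions $\rho_x^\pm$ on $\mathcal T_x$ that induce the same law for a single label and satisfy $\int\phi\,d(\rho_x^+-\rho_x^-)\ge\delta$. Then, for all $n$ above an absolute constant,*
$$R(n,0)\ge c\,\delta\min\Big\{1,\frac k{n\log n}\Big\}-C\sqrt{\frac{\log n}n}.$$

*Proof.* Let $L=\lceil2\log_2n\rceil$, $\lambda_1=L/12$, and $\lambda_0=\lambda_1/(4L^2)=1/(48L)$.

**Moment matching.** Markov's polynomial inequality states that $\|P'\|_\infty\le2L^2\|P\|_\infty/\lambda_1$ on $[0,\lambda_1]$ for every polynomial of degree at most $L$. It implies $|P(0)|\le2\sup_{[\lambda_0,\lambda_1]}|P|$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\chi$ on $[\lambda_0,\lambda_1]$, of total variation norm at most two, with $\int P\,d\chi=P(0)$ for all such $P$.

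Let $\Lambda$ have law $\frac{\lambda_0}{2\lambda}|\chi|(d\lambda)$ on $[\lambda_0,\lambda_1]$, with the remaining mass at zero. Let $S$ be the sign of $\chi$ at $\Lambda$, with $S=1$ at zero. Then
$$\mathbb E\Lambda\le\lambda_0,\qquad\mathbb E[S\Lambda]=\lambda_0/2,\qquad\mathbb E[S\Lambda^i]=0\quad(2\le i\le L).\tag{12}$$

**Priors.** Put $k'=\min\{k,48nL\}$, so that $k'\lambda_0\le n$. Under prior $\theta$, independently for $x\le k'$, draw $(\Lambda_x,S_x)$ as above and then draw $h(x)$ from $\rho_x^{\theta S_x}$. Give stratum $k+1$ intensity $2n$ and a fixed value with $\phi=0$. Give all other strata intensity zero. Let $p$ be the normalized intensity.

Observe in each stratum a Poisson number of units, with mean equal to its intensity. The total is at least $n$ except with probability $2/n$. Given the total, the randomly ordered units are independent draws from $(p,h)$. Hence the minimax error in this experiment is at most $R(n,0)+\sqrt{2/n}$.

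**Distance between the data laws.** In one stratum, counts $j\le1$ contribute nothing to the distance, by the assumption on $\rho_x^\pm$. Expanding the exponential and using (12), the total variation distance in that stratum is at most
$$\sum_{j\ge2}\frac{|\mathbb E[S\exp(-\Lambda)\Lambda^j]|}{j!}\le\sum_{i>L}\frac{(2\lambda_1)^i}{i!}\le2^{-L}.$$
Over all strata, it is at most $48L/n\le1/2$ for large $n$.

**Separation.** The target is $A/B$, where $A=\sum_{x\le k'}\Lambda_x\phi(h(x))$ and $B=2n+\sum_{x\le k'}\Lambda_x$. Let $a_\theta$ and $b$ be their means. The number $b\in[2n,3n]$ does not depend on $\theta$, and $|a_\theta|\le b$. By (12),
$$\frac{a_+-a_-}b\ge\frac{k'\lambda_0\delta}{6n}=\frac\delta6\min\Big\{1,\frac k{48nL}\Big\}.$$
Both $A$ and $B$ have variance at most $k'\lambda_0\lambda_1\le n\lambda_1$. Since
$$|A/B-a_\theta/b|\le(|A-a_\theta|+|B-b|)/(2n),$$
we obtain $\|A/B-a_\theta/b\|_2\le\sqrt{\lambda_1/n}$. Inequality (4) completes the proof. ∎

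## Appendix H. Proof of Theorem 3.2: Attainment of the Quadratic Limit

**Upper bound.** Put $c_x=16\delta_x/(1-4\delta_x^2)$. In model (2),
$$c_x\mu_1(x)\mu_0(x)=\delta_xv_x^2=\mu_1(x)-\mu_0(x).$$
Define
$$H_x^{(1)}=c_xD_1Y_1(Y_2-\delta_xD_2),\qquad H_x^{(0)}=c_x(1-D_1)Y_1\big(Y_2+\delta_x(1-D_2)\big).$$
If $v_x=0$, both kernels have mean zero. Otherwise, their last factors have means $\mu_0(x)$ and $\mu_1(x)$, respectively. In either case, $H_x^{(d)}$ has mean $e_d(x)(\mu_1(x)-\mu_0(x))$.

Thus $H_x^{(1)}+H_x^{(0)}$ satisfies Lemma G.1 with $b_x=21\delta_x$. For $K=\min\{m+l,m^2\}$ and finite $l$,
$$R(m,l)\le C\Big(m^{-1/2}+\frac{K^{(1-\gamma)/2}}m+\frac{K^{1-\gamma/2}}{m+l}+K^{-\gamma/2}\Big)\le CK^{-\gamma/2}.$$
The case $l=\infty$ follows from (1).

**Lower bound.** Let $\rho_x^-$ be the point mass at $e=1/2$, $v_x=0$. Under $\rho_x^+$, let $e=1/2+u/6$, where $(u,v_x)\in\{-1,1\}^2$ has probability $(1-6\delta_xuv_x)/4$. Then $\mathbb E[e]=1/2$ and
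$$\mathbb E[e\mu_1]=-\mathbb E[(1-e)\mu_0]=\frac{\delta_x}4+\frac{\mathbb E[uv_x]}{24}=0.$$
A single label is therefore uniform on its four values under both distributions, while the effects differ by $\delta_x$. Lemma G.2 with $k=\lceil n\log n\rceil$ and $\delta=\delta_k$ gives $R(n,0)\ge c(n\log n)^{-\gamma/2}$ for large $n$.

If $m+l\le m^2$, use $R(m,l)\ge R(m+l,0)$. Otherwise, (1) and Theorem 3.1 give
$$R(m,l)\ge\big(R(m^2,0)-1/m\big)/\sqrt2,$$
and the term $1/m$ is of smaller order than the lower bound on $R(m^2,0)$. ∎

## Appendix I. Proof of Theorem 4.5: Attainment in Product Models

For a nonincreasing sequence $\delta_x\in[0,1/2]$, consider the product model
$$\pi\equiv1,\qquad e(x)\in\{1/3,2/3\},\qquad\mu_1\equiv0,\qquad|\mu_0(x)|\le\delta_x .$$
Since $e(1-e)=2/9$, the kernel $-\frac92(1-D_1)Y_1D_2$ has mean $-\mu_0(x)$. Thus Lemma G.1 applies with $b_x=9/2$.

Let $\rho_x^\pm$ give equal mass to $(e,\mu_0)=(2/3,\mp\delta_x)$ and $(1/3,\pm\delta_x/2)$. Both distributions have $\mathbb E[e]=1/2$ and $\mathbb E[(1-e)\mu_0]=0$, so they induce the same law for a single label. Their mean effects are $\pm\delta_x/4$. Thus Lemma G.2 applies for every $k$, with $\delta=\delta_k/2$.

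**Part (i).** Let $k=\lceil m^2r^2\rceil$ and $\delta_x=\frac12\mathbb 1[x\le k]$. For $l\ge m^2r$, Lemma G.1 gives
$$R(m,l)\le C\big(m^{-1/2}+\sqrt k/m+k/l\big)\le Cr.$$
For $m\le n\le m^2r$, we have $\log n\le2\log m$ and $k/\sqrt n\ge mr^{3/2}\ge m^{1/4}$. The subtracted term in Lemma G.2 is therefore at most half the first term for large $m$. This proves the lower bound.

**Part (ii).** Set $m_0=2$ and $k_0=0$. For $j\ge1$, define
$$m_j=2^{m_{j-1}},\qquad k_j=\lceil m_j^{2-2\gamma}\rceil,\qquad d_j=\tfrac12m_{j-1}^{-\gamma}.$$
Let $\delta_x=d_j$ for $k_{j-1}<x\le k_j$. With $m=m_j$, $K=k_j$, and $l=\lceil m_j^{2-\gamma}\rceil$, every term in Lemma G.1 is at most $Cm_j^{-\gamma}$.

For the lower bound, let $k_j\le n<k_{j+1}$. Applying Lemma G.2 with $k=k_j$ and with $k=k_{j+1}$ gives
$$R(n,0)\ge\frac c{\log n}\max\Big\{\frac{d_jk_j}n,\ d_{j+1}\Big\}-C\sqrt{\frac{\log n}n}.$$
Put $t=\gamma/(2-\gamma)\le1/3$. Because $(2-2\gamma)t=\gamma(1-t)$, the maximum is at least
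$$\Big(\frac{d_jk_j}n\Big)^td_{j+1}^{\,1-t}\ge\frac12\Big(\frac{d_j}n\Big)^t .$$
Finally, $n\ge k_j\ge m_j$ implies $m_{j-1}\le\log_2n$, so $d_j^t\ge c/\log n$. Hence $R(n,0)\ge c\,n^{-t}/\log^2n$ for all large $n$. ∎
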